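# The exact range of the harmonic approximation in half-planes for a class of Fokker–Planck operators in ℝ^N

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the operator $\nu\Delta+b\cdot\nabla$ in $\mathbb R^N$, where the smooth field $b$ is a confining gradient outside a compact set and is otherwise arbitrary. We prove that the number of eigenvalues in every half-plane $\operatorname{Re}\lambda\ge -A$ stays bounded as $\nu\to0$ if and only if the chain recurrent set of $b$ consists of finitely many hyperbolic zeros. The eigenvalues then converge to those of the linearized operators. In every other case some half-plane contains at least $c\log^2(1/\nu)$ eigenvalues along a sequence $\nu\to0$. If in addition $b$ has no periodic orbit, some fixed disc contains at least $c\log(1/\nu)$ eigenvalues along a sequence. A non-hyperbolic zero or a periodic orbit forces a power of $1/\nu$ in some half-plane, and we find the best exponents.

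**Key words:** Fokker–Planck operators, asymptotic eigenvalue degeneracy, small noise, chain recurrence.

## §1. Introduction

When the noise driving a diffusion is weak, its relaxation modes often concentrate near the equilibria of the drift, and modes belonging to different equilibria become asymptotically degenerate. In this paper we determine for which drifts this picture accounts for all the modes of bounded decay rate.

Consider the Itô equation $dx=b(x)\,dt+\varepsilon\,dw$ in $\mathbb R^N$, and put $\nu=\varepsilon^2/2$. Its Fokker–Planck operator is the transpose of

$$L_\nu=\nu\Delta+b\cdot\nabla. \tag{1.1}$$

We assume throughout:

**(H)** The field $b$ is smooth, and there is a smooth function $f$, tending to $+\infty$ at infinity, such that for large $|x|$
$$b=-\nabla f,\qquad |\nabla f|\ge c|x|,\qquad |\Delta f|\le C|\nabla f|^2 .$$

For small $\nu$, $L_\nu$ has discrete spectrum in $L^2(e^{-f/\nu}dx)$. This is also the spectrum of the Fokker–Planck operator in $L^2(e^{f/\nu}dx)$. Counting algebraic multiplicities, let

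$$\mathcal N_\nu(A)=\#\{\lambda_j:\operatorname{Re}\lambda_j\ge -A\},\qquad n_\nu(A)=\#\{\lambda_j:|\lambda_j|\le A\}. \tag{1.2}$$

Angeletti, Castagnari and Zirilli [1, Theorems 5.4 and 5.5] treated $N=1$ and $b=-f'$, with $f$ a quartic polynomial having two minimizers. They proved that the spectrum converges to that of three harmonic oscillators, and gave a formal extension to other potentials.

For Morse potentials in any dimension this harmonic approximation follows from Simon [2] and Helffer and Sjöstrand [3]. Dang and Rivière [4] interpreted it dynamically. Non-reversible and non-selfadjoint versions, under structural assumptions, are in [5], [6], [7], and formal results for general hyperbolic equilibria and cycles are in [8]. For Anosov flows on closed manifolds, Dyatlov and Zworski [9] proved convergence on compact sets to the Pollicott–Ruelle resonances. By Jin and Zworski [10], infinitely many of these resonances lie in a strip.

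All these works assume a given type of dynamics. We know of no earlier result that deduces the dynamics of a general drift from the finiteness of the limit spectrum in half-planes.

Call $b$ *gradient-like* if its zeros are hyperbolic and are its only chain recurrent points. Under (H) we prove the following.

1. If $b$ is gradient-like, the harmonic approximation holds in every half-plane (Theorem 6.1).
2. If $b$ has a non-hyperbolic zero, then $n_\nu(A)\ge\nu^{-1/4+\eta}$. If it has a periodic orbit, then $\mathcal N_\nu(A)\ge\nu^{-1/2+\eta}$. Here $\eta>0$ is arbitrary, $A$ depends on $\eta$, and $\nu$ is small. Both exponents are optimal (Theorem 6.2).
3. If $b$ is not gradient-like, then $\limsup_{\nu\to0}\mathcal N_\nu(A)/\log^2(1/\nu)>0$ for some $A$. If moreover $b$ has no periodic orbit, then $\limsup_{\nu\to0}n_\nu(A)/\log(1/\nu)>0$ for some $A$ (Theorem 6.3).

The first statement contains the theorems of [1] quoted above, and its proof is close to known arguments. The main result is the third. It needs no information on the recurrence that is present, which may consist of homoclinic loops, aperiodic minimal sets, or anything else.

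The use of a positive trace at logarithmic times to produce eigenvalues comes from the theory of resonances; see [10]. Our action is a discrete form of that of Freidlin and Wentzell [11], and Lemma 5.3 is in the spirit of the Turán–Nazarov inequality [12]. A related accumulation of resonances at homoclinic sets is known for Schrödinger operators [13].

In §2 the operator is reduced to a sectorial form. In §3 the approximating operators are introduced. In §4 the trace of the semigroup is estimated. In §5 we study the part of the trace that the zeros do not explain. The theorems are proved in §6, and §7 contains some conclusions.

## §2. From the Fokker–Planck operator to a sectorial form

From now on $\nu$ is small and $\beta=\log(1/\nu)$. The letters $c,C$ denote positive constants independent of $\nu$ and of time.

Let $\varphi_t$ be the flow of $b$, and $E$ the set of its zeros. A zero $\xi$ is *hyperbolic* if $Db(\xi)$ has no eigenvalue on the imaginary axis. By (H), the forward orbit of a bounded set is bounded, and the union $\mathcal A$ of the bounded complete orbits is compact.

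A point $x\in\mathcal A$ is *chain recurrent* if, for all $\delta,T>0$, there are points $x=x_0,\dots,x_m=x$ of $\mathcal A$ and times $t_i\ge T$ with $|\varphi_{t_i}x_{i-1}-x_i|<\delta$. These points form a compact invariant set $\mathcal R\supset E$. We use two results of Conley's theory.

**(C1)** Every point of $\mathcal R$ is chain recurrent for the flow restricted to $\mathcal R$ [14].

**(C2)** There is a smooth function $F_0$ with $b\cdot\nabla F_0<0$ outside $\mathcal R$ [14], [15].

A *weight* is a smooth real function $\Phi$ such that $\Phi-f/2$ is constant outside a compact set. The substitution $u=e^{\Phi/\nu}v$ turns $L_\nu$ into an operator in $L^2(dx)$:

$$L^\Phi=\nu\Delta+(b+2\nabla\Phi)\cdot\nabla+W,\qquad W=\Delta\Phi-\frac{\Gamma_\Phi}{\nu},\qquad \Gamma_\Phi=-b\cdot\nabla\Phi-|\nabla\Phi|^2 . \tag{2.1}$$

The drift $b+2\nabla\Phi$ has compact support. The real part of the form of $-L^\Phi$ is the form of

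$$H=-\nu\Delta+V,\qquad V=\frac{\Gamma_\Phi}{\nu}+\tfrac12\operatorname{div}b . \tag{2.2}$$

For large $|x|$ we have $V=-W\ge|\nabla f|^2/(8\nu)$. Thus $-L^\Phi$ is m-sectorial, with compact resolvent and with $C_0^\infty$ as a form core. Its spectrum does not depend on $\Phi$.

Let $p_t(x,y)$ be the transition density of the diffusion. The kernel of $e^{tL^\Phi}$ is
$$k_t(x,y)=e^{-\Phi(x)/\nu}p_t(x,y)e^{\Phi(y)/\nu},$$
and it is also given by the Feynman–Kac formula for (2.1). Both facts follow by exhausting $\mathbb R^N$ with balls.

**Lemma 2.1.** *For $t>0$ and every weight $\Phi$,*

$$Z(t):=\sum_j e^{t\lambda_j}=\int p_t(x,x)\,dx,\qquad \sum_j e^{\operatorname{Re}\lambda_j}\le(4\pi\nu)^{-N/2}\int e^{-V}dx . \tag{2.3}$$

*The same holds for the Dirichlet problem in a bounded open set $O$, with its kernel $p^O_t$, any smooth $\Phi$, and integrals over $O$.*

*Proof.* The semigroup maps $L^2$ into $\mathcal B=\{v:\ v,\ \nabla v,\ |x|v\in L^2\}$, whose embedding in $L^2$ belongs to a Schatten class. By the semigroup law it is therefore of trace class. The identity follows from Lidskii's theorem [16] and the Chapman–Kolmogorov equation.

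Orthonormalizing the generalized eigenvectors gives vectors $v_j$ with $\langle L^\Phi v_j,v_j\rangle=\lambda_j$. Jensen's inequality gives $e^{\operatorname{Re}\lambda_j}\le\langle e^{-H}v_j,v_j\rangle$. Sum over $j$ and apply the Golden–Thompson inequality [16]. ∎

Let $R_1$ be so large that the relations in (H) hold, with $\nabla f\neq0$, on $\{f\ge R_1\}$. Choose a smooth $\theta$ with $\theta=0$ on $(-\infty,R_1]$, $0\le\theta'\le\frac12$, and $\theta'=\frac12$ on $[R_1+1,\infty)$. The weight $\Phi_0=\theta(f)$ satisfies

$$\Gamma_{\Phi_0}=\theta'(1-\theta')|\nabla f|^2\ge\tfrac12\theta'|\nabla f|^2 . \tag{2.4}$$

By increasing $R_1$ it can be made to vanish on any given bounded set. For this weight $W\le C$ and $V\ge c|x|^2-C$. Hence

$$\|e^{tL^{\Phi_0}}\|\le e^{C_0t},\qquad \operatorname{Re}\lambda_j\le C_0,\qquad \sum_je^{\operatorname{Re}\lambda_j}\le C\nu^{-N/2}. \tag{2.5}$$

## §3. The approximating operators

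In this section all the zeros are hyperbolic, so that $E$ is finite. Put $U_\rho=\bigcup_{\xi\in E}B(\xi,\rho)$. Lyapunov's equation gives quadratic forms $q_\xi$ in $x-\xi$ and a radius $\rho_0$ such that the closed balls $\overline B(\xi,\rho_0)$ are disjoint and

$$b\cdot\nabla q_\xi\le-|x-\xi|^2\quad\text{on }B(\xi,\rho_0). \tag{3.1}$$

Fix $r$ and $r'$ so that, for times up to $2$, orbits from $U_{2r}$ stay in $U_{\rho_0/2}$ and orbits from $U_{r'}$ stay in $U_{r/2}$. Write $U=U_r$, and let $\lambda_j^U$ be the Dirichlet eigenvalues of $L_\nu$ in $U$.

**Lemma 3.1.** *We have $\sum_je^{\operatorname{Re}\lambda_j^U}\le C$. In particular, the number of $\lambda^U_j$ in a fixed half-plane $\operatorname{Re}\lambda\ge-A$ is bounded.*

*Proof.* On $B(\xi,r)$ take $\Phi=\delta q_\xi$ with $\delta$ small. Then $V\ge c|x-\xi|^2/\nu-C$, and (2.3) applies. ∎

Let $J=Db(\xi)$ have eigenvalues $\mu_1,\dots,\mu_N$. Let $\Sigma_\xi$ be the family, counted with repetitions, of the numbers

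$$\sum_{\operatorname{Re}\mu_i<0}m_i\mu_i-\sum_{\operatorname{Re}\mu_i>0}(m_i+1)\mu_i,\qquad m_i=0,1,2,\dots \tag{3.2}$$

Let $\Sigma$ be the union of the $\Sigma_\xi$, again with repetitions. In the variable $y=x-\xi$, and for small $\delta>0$, put
$$L_\xi=e^{-\delta q_\xi}(\Delta+Jy\cdot\nabla)e^{\delta q_\xi}.$$
By (2.2), the form of $-L_\xi$ is bounded on $\mathcal B$, and is coercive there after a constant is added.

**Lemma 3.2.** *The spectrum of $L_\xi$ is $\Sigma_\xi$, with algebraic multiplicities.*

*Proof.* The transition density of $\Delta+Jy\cdot\nabla$ is a Gaussian density evaluated at $y'-e^{tJ}y$. As in Lemma 2.1,
$$\operatorname{Tr}e^{tL_\xi}=|\det(I-e^{tJ})|^{-1}=\sum_{\lambda\in\Sigma_\xi}e^{t\lambda}.$$
The poles and residues of the Laplace transform of $t\mapsto\operatorname{Tr}e^{(t+1)L_\xi}$ determine the eigenvalues and their multiplicities. ∎

**Lemma 3.3.** *If $b$ is gradient-like, there is a weight $\Phi$ with $\Gamma_\Phi\ge c|b|^2$ on $\mathbb R^N$, and with $\Phi-\delta q_\xi$ constant near each zero $\xi$.*

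*Proof.* Let $K=\{f\le R_1+1\}$, with $R_1$ large. For $x\in K\setminus E$, use (C2) to choose $t\ge0$ with $F_0(\varphi_tx)\notin F_0(E)$. Choose a smooth nondecreasing $\vartheta$, locally constant near $F_0(E)$, with $\vartheta'(F_0(\varphi_tx))>0$. Then $\vartheta\circ F_0\circ\varphi_t$ is nonincreasing along orbits, has negative derivative along the orbit at $x$, and is constant near each zero. A finite sum $g$ of such functions satisfies $b\cdot\nabla g<0$ on $K\setminus U$.

Take $\chi_\xi\in C_0^\infty(B(\xi,\rho_0))$ equal to $1$ on $B(\xi,r)$. For a large constant $C'$, the function $F=\sum\chi_\xi q_\xi+C'g$ satisfies $b\cdot\nabla F\le-c|b|^2$ on $K$. Cut $F$ off outside $K$, so that it has compact support. Then $|\nabla F|\le C|b|$ everywhere.

For $\Phi=\Phi_0+\delta F$ and small $\delta$, (2.4) gives
$$\Gamma_\Phi\ge\tfrac14\theta'|\nabla f|^2-\delta\,b\cdot\nabla F-\delta^2|\nabla F|^2\ge c|b|^2 .\qquad ∎$$

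## §4. Estimates of the trace

In this section only (H) is assumed.

We use the Gaussian bounds of Delarue and Menozzi [17, Theorem 1.1]. Let $\tilde b$ be a smooth field of compact support with flow $\tilde\varphi$, and let $\tilde p$ be the transition density of $\nu\Delta+\tilde b\cdot\nabla$. Then for $0<s\le2$

$$C^{-1}(\nu s)^{-N/2}e^{-C|\tilde\varphi_sx-y|^2/(\nu s)}\le\tilde p_s(x,y)\le C(\nu s)^{-N/2}e^{-|\tilde\varphi_sx-y|^2/(C\nu s)} . \tag{4.1}$$

The constant is independent of $\nu$. Indeed, the deviation from the deterministic orbit, divided by $\sqrt\nu$, has a drift that vanishes at $0$ and has the same Lipschitz constant as $\tilde b$.

**Lemma 4.1.** *Let $\frac12\le h\le2$.*

(i) *There is a closed ball $D$ such that $\int_{\mathbb R^N\setminus D}p_t(x,x)\,dx\le e^{Ct-c/\nu}$ for $t\ge2$.*

(ii) *Let $O$ be bounded and open, and let $\rho>0$. If $y$ and the points $\varphi_sx$, $0\le s\le2$, are at distance at least $\rho$ from the complement of $O$, then $0\le p_h(x,y)-p_h^O(x,y)\le e^{-c/\nu}$.*

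(iii) *For every compact set $K$ there are $C$ and $\delta_0>0$ such that, for $x,y\in K$ and $d=|\varphi_hx-y|$,*
$$p_h(x,y)\le C\nu^{-N/2}e^{-d^2/(C\nu)},$$
$$p_h(x,y)\ge C^{-1}\nu^{-N/2}e^{-Cd^2/\nu}\quad\text{if }d\le\delta_0 .$$

*Proof.* Use the weight $\Phi_0$, and put $\tilde b=b+2\nabla\Phi_0$ and $P_t=e^{tL^{\Phi_0}}$. Since $W\le C$, we have $k_s\le C\tilde p_s$ for $s\le2$.

(i) For large $|x|$, on $B(x,|x|/2)$ we have $\tilde b=0$ and $W\le-c|x|^2/\nu$. The Feynman–Kac formula gives $\int k_1(x,y)\,dy\le Ce^{-c|x|^2/\nu}$ for such $x$. Also $k_1\le C\nu^{-N/2}$. Hence, for $D$ large, the Hilbert–Schmidt norms satisfy
$$\|1_{D^c}P_1\|_{HS}\le e^{-c/\nu},\qquad \|P_1\|_{HS}\le C\nu^{-N/4}.$$
The integral in (i) equals $\operatorname{Tr}(1_{D^c}P_1P_{t-2}P_1)$, and (2.5) completes the proof.

(ii) Let $\Phi_0$ vanish on $O$, and let $\tau$ be the exit time from $O$. By the strong Markov property the difference is $\mathbb E_x[k_{h-\tau}(X_\tau,y);\tau<h]$. Gronwall's lemma and the Gaussian tail of the Wiener process give $\mathbb P_x(\tau<2)\le Ce^{-c/\nu}$. By (4.1), $k_s(z,y)\le C\nu^{-N/2}$ for $s\le2$ and $|z-y|\ge\rho$. This proves (ii). The same argument bounds $\tilde p_h-p_h^O$.

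(iii) Let $O$ be a ball containing the unit neighborhood of the forward orbit of $K$, and let $\Phi_0$ vanish on $O$. Then
$$\tilde p_h-e^{-c/\nu}\le p^O_h\le p_h\le C\tilde p_h\quad\text{on }K\times K.$$
Apply (4.1), with $\delta_0$ small. ∎

A *closed chain* $\gamma$ consists of points $x_0,\dots,x_m=x_0$ and steps $h_1,\dots,h_m\in[\frac12,1]$. Its defects, duration and action are

$$d_i=|\varphi_{h_i}x_{i-1}-x_i|,\qquad t(\gamma)=\sum h_i,\qquad I(\gamma)=\sum d_i^2 .$$

Any time interval of length at least $1$ can be divided into such steps.

**Lemma 4.2.** *Let $\gamma$ be a closed chain in a fixed compact set, with all defects at most $\delta_0/2$. For every point $x$ of $\gamma$, and for $t(\gamma)\le t\le t(\gamma)+\sqrt\nu$,*

$$\int_{B(x,\sqrt\nu)}p_t(y,y)\,dy\ge e^{-Ct(\gamma)-CI(\gamma)/\nu}. \tag{4.2}$$

*Here $\delta_0$ is the constant of Lemma 4.1(iii) for a neighborhood of that set.*

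*Proof.* Lengthen one step by $t-t(\gamma)$. In the Chapman–Kolmogorov formula restrict the $i$-th variable to $B(x_i,\sqrt\nu)$. The defects increase by at most $C\sqrt\nu$. By Lemma 4.1(iii), each step contributes at least $ce^{-Cd_i^2/\nu}$. There are at most $2t(\gamma)$ steps. ∎

**Lemma 4.3.** *There is a constant $C$ with the following property. For every $\alpha>0$ there is $A$ such that, for small $\nu$ and $t\ge\alpha\beta$,*

$$Z(t)\le e^{Ct}(\mathcal N_\nu(A)+1),\qquad \int_t^{t+2}Z(s)\,ds\le e^{Ct}(n_\nu(A)+1). \tag{4.3}$$

*Proof.* By (2.5), the eigenvalues with $\operatorname{Re}\lambda_j<-A$ contribute at most $C\nu^{-N/2}e^{-A(t-1)}$ to $Z(t)$. This gives the first inequality.

For the second, put $\kappa=C_0+1$ and $m=\lfloor t\rfloor-1$. Then
$$\int_0^\infty\frac{s^m}{m!}e^{-\kappa s}Z(s+1)\,ds=\sum_j\frac{e^{\lambda_j}}{(\kappa-\lambda_j)^{m+1}} .$$
Since $Z\ge0$, the left side is at least $e^{-\kappa(t+1)}\int_t^{t+2}Z$. For $A\ge2\kappa$, the right side is at most $e^{C_0}n_\nu(A)+C\nu^{-N/2}(A/2)^{-m-1}$. Take $A$ large. ∎

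## §5. The nonlocal part of the trace

In this section the zeros are again hyperbolic. Enlarge $D$ so that it contains $\mathcal A$ and $U_{\rho_0}$. Call a closed chain *nonlocal* if it lies in $D$ and has a point outside $U_{r'}$. For $T\ge1$ define

$$S(T)=\inf\{I(\gamma):\ \gamma\text{ nonlocal},\ t(\gamma)\le T\}. \tag{5.1}$$

**Lemma 5.1.** *If $\mathcal R\ne E$, then $S(T)\le CT^{-2/(N+2)}$.*

*Proof.* Let $\delta$ be small and $\tau=C'\delta^{-N-2}$, with $C'$ large. It suffices to find a nonlocal chain with action at most $4(|E|+1)\delta^2$ and duration at most $(|E|+1)\tau$. Suppose there is none.

By (3.1), an orbit cannot stay in $U\setminus U_\delta$ for longer than $C\delta^{-2}$. Suppose that an orbit segment in $\mathcal R$ of duration $\tau$ avoids $U_\delta$. Then it is outside $U$ at $cC'\delta^{-N}$ or more times that are mutually at least $1$ apart. Two of these positions are within $\delta$ of each other, which gives a forbidden chain. Hence every such segment meets $U_\delta$.

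An *excursion* from $\xi$ to $\xi'$ is an orbit segment in $\mathcal R$ from $\partial B(\xi,\delta)$ to $\partial B(\xi',\delta)$ that avoids $U_\delta$ and leaves $U$. Its duration lies in $[1,\tau]$. The excursions define a directed graph on $E$. A cycle in this graph would give a forbidden chain, with at most $|E|$ nonzero defects, each at most $2\delta$. So the graph is acyclic.

The successive excursions of one orbit form a path in the graph, so there are finitely many. Therefore the orbit of any $x\in\mathcal R$ stays in $U$ for large $|t|$. By (3.1) it tends to zeros $\xi_-(x)$ and $\xi_+(x)$ as $t\to-\infty$ and $t\to+\infty$. If $x\notin E$ there is at least one excursion, since $q_\xi$ cannot decrease strictly from $0$ to $0$.

By acyclicity there is $x\in\mathcal R\setminus E$ such that $\xi=\xi_+(x)$ is not $\xi_-(x')$ for any $x'\in\mathcal R\setminus E$. Orbits in $\mathcal R$ that start close enough to $\xi$ remain in $B(\xi,r)$. Otherwise a limit of their first exit points would be such an $x'$.

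Thus $\xi$ is asymptotically stable for the flow on $\mathcal R$. The point $x\ne\xi$ lies in its basin, so it is not chain recurrent for that flow. This contradicts (C1). ∎

The nonlocal part of the trace is

$$Z^\circ(t)=\sum_je^{t\lambda_j}-\sum_je^{t\lambda_j^U}=\int(p_t-p_t^U)(x,x)\,dx\ \ge0, \tag{5.2}$$

where $p^U$ is extended by zero.

**Lemma 5.2.** *There are $C_1\ge1$ and $\delta_1>0$ such that:*

(i) *if $S(T)\ge\delta$ and $0<\delta\le\delta_1$, then for $2\le t\le T$*
$$Z^\circ(t)\le\exp\big(C_1(t+\beta)-\delta/(C_1\nu)\big);$$

(ii) *if $\gamma$ is nonlocal and $I(\gamma)\le\delta_1$, then*
$$\int_{t(\gamma)}^{t(\gamma)+1}Z^\circ\,dt\ge\exp\big(-C_1(t(\gamma)+\beta+I(\gamma)/\nu)\big).$$

*Proof.* (i) Let $m=\lceil t\rceil$ and $h=t/m$. Then $Z^\circ(t)$ is the integral of
$$\prod p_h(x_{i-1},x_i)-\prod p_h^U(x_{i-1},x_i)$$
over closed sequences $x_0,\dots,x_m=x_0$. We split the domain of integration into three parts.

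The sequences with a point outside $D$ contribute at most $me^{Ct-c/\nu}$, by Lemma 4.1(i).

For the sequences in $U_{r'}$, telescope the difference of the products. Apply Lemma 4.1(ii) to the factor $p_h-p_h^U$ and integrate the other factors. The contribution is at most $Cme^{-c/\nu}$.

The remaining sequences are nonlocal chains, so $\sum d_i^2\ge\delta$. By Lemma 4.1(iii) the integrand is at most
$$e^{-\delta/(2C\nu)}\prod C\nu^{-N/2}e^{-d_i^2/(2C\nu)}.$$
Bound the last factor by $C\nu^{-N/2}$ and integrate the others in turn. The contribution is at most $C^m\nu^{-N/2}e^{-\delta/(2C\nu)}$. This proves (i).

(ii) We claim that $\gamma$ has a point outside $U_{2r}$. Otherwise, since its defects are small, it lies in one ball $B(\xi,2r)$. By (3.1),
$$q_\xi(x_i)-q_\xi(x_{i-1})\le-c|x_{i-1}-\xi|^2+C|x_{i-1}-\xi|\,d_i+Cd_i^2 .$$
Summing over $i$ gives $\sum|x_i-\xi|^2\le CI(\gamma)$. For small $\delta_1$ this contradicts nonlocality.

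Now apply (4.2) at a point outside $U_{2r}$, near which $p_t^U$ vanishes, and integrate over a time interval of length $\sqrt\nu$. ∎

The next lemma shows that an exponential sum can rise abruptly only if it has many slowly decaying terms.

**Lemma 5.3.** *Let $Y(t)=\sum_jc_je^{tz_j}\ge0$ for $t\ge0$, where $\operatorname{Re}z_j\le-1$, $\sum|c_j|\le Q$ and $Q\ge1$. Let $a\ge1$, and suppose that $Y\le e^{-aT}$ on $[0,T]$. Put*
$$n_1=\#\{j:|z_j|\le7a\},\qquad n_2=\#\{j:\operatorname{Re}z_j\ge-3a\},$$
*and assume that $n_2$ and $n_1$ are finite. Then for every $s>0$*

$$\int_T^{T+s}Y\,dt\le(2Q+T)\,e^{-aT/2}\min\Big\{(9a)^{n_1},\ \exp\big(4\sqrt{n_2\,s\,a\log 9a}\,\big)\Big\}. \tag{5.3}$$

*Proof.* The Laplace transform of $Y$ is $G(z)=\sum c_j/(z-z_j)$. Splitting the Laplace integral at $T$ gives $|G(z)|\le2Qe^{-aT}$ for $\operatorname{Re}z\ge a$.

Fix a real $\omega$, and consider discs with center $2a+i\omega$. Let $k=k(\omega)$ be the number of $z_j$ in the closed disc of radius $5a$. Let $\Pi(z)$ be the product of the corresponding factors $z-z_j$.

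The function $\Pi G$ is holomorphic in the open disc of radius $5a$. It is bounded by $Q(9a)^k$ on the disc of radius $4a$, and by $2Qe^{-aT}(9a)^k$ on the disc of radius $a$. The point $i\omega$ lies on the circle of radius $2a$, and $|\Pi(i\omega)|\ge1$. Hadamard's three circles theorem gives

$$|G(i\omega)|\le2Qe^{-aT/2}(9a)^{k(\omega)}. \tag{5.4}$$

Since $G(0)=\int_0^\infty Y$ and $k(0)\le n_1$, the first bound follows.

The function $G_1(z)=\int_T^\infty e^{-z(t-T)}Y(t)\,dt$ is bounded and holomorphic on $\operatorname{Re}z\ge0$. By (5.4),
$$|G_1(i\omega)|\le(2Q+T)e^{-aT/2}(9a)^{k(\omega)}.$$
Moreover $\int k(\omega)\,d\omega\le10an_2$. The Poisson inequality for $\log|G_1|$ at a point $\sigma>0$ therefore gives
$$\log G_1(\sigma)\le\log(2Q+T)-\frac{aT}2+\frac{4an_2\log9a}{\sigma}.$$
Finally $\int_T^{T+s}Y\le e^{\sigma s}G_1(\sigma)$. Optimize in $\sigma$. ∎

## §6. The behavior of the eigenvalues as ν → 0

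**Theorem 6.1.** *Assume (H), and let $b$ be gradient-like. Suppose that no point of $\Sigma$ has real part $-A$. Then the eigenvalues of $L_\nu$ in $\operatorname{Re}\lambda\ge-A$ converge, with multiplicities, to the points of $\Sigma$ in that half-plane.*

*Proof.* Take the weight of Lemma 3.3. Then
$$|b+2\nabla\Phi|\le C|b|,\qquad |W|\le C(1+|b|^2/\nu),\qquad V\ge c|b|^2/\nu-C.$$
Hence, for a large constant $\kappa$, the form of $\kappa-L^\Phi$ is bounded and coercive, uniformly in $\nu$, for the norm

$$\|v\|_\nu^2=\nu\|\nabla v\|^2+\nu^{-1}\|bv\|^2+\|v\|^2 . \tag{6.1}$$

The eigenvalues thus lie in a fixed sector $|\operatorname{Im}\lambda|\le C(\kappa-\operatorname{Re}\lambda)$. It suffices to prove convergence on compact sets.

Define an isometry $\mathcal J_\nu$ from $L^2(\mathbb R^N)$ into $\big(\bigoplus_\xi L^2(\mathbb R^N)\big)\oplus L^2(\mathbb R^N\setminus U)$. Its components are the functions $\nu^{N/4}(1_{B(\xi,r)}v)(\xi+\sqrt\nu\,y)$ and the restriction of $v$ to $\mathbb R^N\setminus U$. Put
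$$\mathcal G_\nu=\mathcal J_\nu(\kappa-L^\Phi)^{-1}\mathcal J_\nu^*,\qquad \mathcal G_0=\Big(\bigoplus_\xi(\kappa-L_\xi)^{-1}\Big)\oplus0 .$$

Let $g_\nu$ converge weakly to $g$ along a sequence $\nu\to0$. The functions $v_\nu=(\kappa-L^\Phi)^{-1}\mathcal J_\nu^*g_\nu$ are bounded in the norm (6.1). So their $L^2$ norm outside $U$ tends to zero. Their rescaled components are bounded in $H^1_{\rm loc}$, and remain bounded in $L^2$ after multiplication by $|y|$. These components are therefore precompact in $L^2$, and their limits belong to $\mathcal B$.

The rescaled coefficients of $L^\Phi$ converge locally uniformly to those of $L_\xi$. Testing against $C_0^\infty$ and using coercivity identifies the limits, and shows that $\mathcal G_\nu g_\nu\to\mathcal G_0g$ strongly.

Since $\mathcal G_0$ is compact, it follows that $\|\mathcal G_\nu-\mathcal G_0\|\to0$. The nonzero eigenvalues then converge with their algebraic multiplicities, and Lemma 3.2 identifies the limits. ∎

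**Theorem 6.2.** *Assume (H), and let $\eta>0$.*

(i) *If $b$ has a non-hyperbolic zero, there is $A$ such that $n_\nu(A)\ge\nu^{-1/4+\eta}$ for all small $\nu$.*

(ii) *If $b$ has a nonconstant periodic orbit, there is $A$ such that $\mathcal N_\nu(A)\ge\nu^{-1/2+\eta}$ for all small $\nu$.*

*The exponents $1/4$ and $1/2$ cannot be increased.*

*Proof.* Fix a small $\alpha>0$. We use times $t\in[\alpha\beta,2\alpha\beta]$, so that $e^{Ct}\le\nu^{-2C\alpha}$.

(i) Let $J=Db(\xi)$ have an eigenvalue $i\omega$, with $\omega$ real.

Suppose that $\omega=0$. The constant chains at $\xi+y$, with $y\in\ker J$ and $|y|\le\nu^{1/4}$, have defects $O(\sqrt\nu)$ and arbitrary duration. At least $c\nu^{-1/4}$ of the balls $B(\xi+y,\sqrt\nu)$ are disjoint. By (4.2), $Z(s)\ge c\nu^{-1/4}e^{-Cs}$ for all $s\ge1$.

Suppose that $\omega\ne0$. There is a plane on which $e^{sJ}$ is periodic. Let $t$ be a multiple of the period, and let $s\in[t,t+\nu^{1/4}]$. For $y$ in this plane with $|y|\le\nu^{1/4}$, sample the curve $\sigma\mapsto\xi+e^{\sigma J}y$, $0\le\sigma\le s$, and replace its last point by $\xi+y$. This gives a closed chain of duration $s$ with defects $O(\sqrt\nu)$. There are now $c\nu^{-1/2}$ disjoint balls, so $Z(s)\ge c\nu^{-1/2}e^{-Cs}$.

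In both cases $\int_t^{t+2}Z\ge c\nu^{-1/4}e^{-Ct}$. Apply (4.3), with $\alpha$ small in terms of $\eta$.

(ii) Let $t$ be a multiple of the period. Each point of the orbit belongs to a closed chain of duration $t$ and action zero. The orbit carries $c\nu^{-1/2}$ disjoint balls of radius $\sqrt\nu$. Hence $Z(t)\ge c\nu^{-1/2}e^{-Ct}$, and (4.3) applies.

For optimality, use (2.3) with $\Phi=f/2$ in two examples. For $N=1$ and $b=-f'=-x^2(x-1)$ it gives $\mathcal N_\nu(A)\le Ce^A\nu^{-1/4}$. For $N=2$, take $f=(|x|^2-1)^2$ and
$$b=-\nabla f+\chi(|x|^2)(-x_2,x_1),\qquad \chi\in C_0^\infty,\quad\chi(1)=1 .$$
The unit circle is a periodic orbit and $V=|\nabla f|^2/(4\nu)-\Delta f/2$. Thus $\mathcal N_\nu(A)\le Ce^A\nu^{-1/2}$. ∎

**Theorem 6.3.** *Assume (H), and suppose that $b$ is not gradient-like. Then there is $A$ such that*

$$\limsup_{\nu\to0}\frac{\mathcal N_\nu(A)}{\log^2(1/\nu)}>0. \tag{6.2}$$

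*If moreover $b$ has no nonconstant periodic orbit, there is $A$ such that*

$$\limsup_{\nu\to0}\frac{n_\nu(A)}{\log(1/\nu)}>0. \tag{6.3}$$

*Proof.* Note that $n_\nu(A)\le\mathcal N_\nu(A)$. By Theorem 6.2 we may assume that all the zeros are hyperbolic and that there is no nonconstant periodic orbit. Then $\mathcal R\neq E$, and §5 applies. Let $M$ be a large constant, to be fixed in the first case.

*Case 1: $S(T)<e^{-MT}$ for arbitrarily large integers $T$.*

Take a nonlocal chain with action less than $e^{-MT}$ and duration at most $T$. Start it at a point $x\notin U_{r'}$, so that $|b(x)|\ge c$. Repeat it until its duration $t$ lies in $[T/2,T]$. Define
$$\Psi(y,s)=\varphi_sy-y,\qquad y\in x+b(x)^\perp .$$
By Gronwall's lemma there is $\Omega=e^{C_2T}$, with $C_2$ independent of $M$, such that
$$|\Psi(x,t)|\le\delta:=\Omega e^{-MT/2},\qquad \|D^2\Psi\|\le\Omega$$
on the unit ball about $(x,t)$. We take $M>4C_2$.

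Since there is no periodic orbit, $\Psi$ has no zero in a fixed neighborhood of $(x,t)$. By the Newton–Kantorovich theorem, the least singular value of $D\Psi(x,t)$ is then less than $2\sqrt{\Omega\delta}$. Let $v$ be a corresponding unit vector. Taylor's formula gives $|\Psi|\le4\delta$ on the segment
$$(y_\rho,s_\rho)=(x,t)+\rho v,\qquad 0\le\rho\le\sqrt{\delta/\Omega}.$$

Put $\nu=\delta^2$, so that $\beta=(M-2C_2)T$. Let $\sigma$ range over a small fixed interval $[0,\sigma_0]$. The orbit from $\varphi_\sigma y_\rho$ of duration $s_\rho$ gives a closed chain of action $O(\nu)$.

By the flow box theorem, the map $(\sigma,\rho)\mapsto(\varphi_\sigma y_\rho,s_\rho)$ is bi-Lipschitz, uniformly in $T$. So at least $c\nu^{-3/4}\Omega^{-1/2}$ of the sets
$$B(\varphi_\sigma y_\rho,\sqrt\nu)\times[s_\rho,s_\rho+\sqrt\nu]$$
are disjoint. By (4.2), each contributes at least $\sqrt\nu\,e^{-CT}$ to the integral of $p_s(y,y)$ in $(y,s)$. Hence
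$$\int_{t-1}^{t+1}Z\ge\nu^{-1/4}e^{-CT},$$
with $C$ independent of $M$.

Fix $M$ large. Then (4.3) gives $n_\nu(A)+1\ge\nu^{-1/5}$ for some $A$, along a sequence $\nu\to0$. This proves (6.2) and (6.3) in Case 1.

*Case 2: $S(T)\ge e^{-MT}$ for all large integers $T$.*

We first find times at which $S$ drops quickly. Let $\Lambda>2$ be a large constant, to be fixed below. Let $T_k$ be the least integer with $S(T_k)\le\Lambda^{-k}$. By the assumption and Lemma 5.1, for large $k$,

$$c_1k\le T_k\le\Xi^k,\qquad c_1=\frac{\log\Lambda}{M}, \tag{6.4}$$

where $\Xi>1$ depends on $\Lambda$. We claim that for infinitely many $k$

$$T_{k+1}\le2\Xi\,T_k\qquad\text{and}\qquad T_{k+1}-T_k\le\frac{3T_k^2}{c_1k^2}. \tag{6.5}$$

Otherwise, for all large $k$,
$$\frac{T_{k+1}}{T_k}>\min\Big\{2\Xi,\ 1+\frac{3T_k}{c_1k^2}\Big\}\ge1+\frac3k .$$
This gives $T_k\ge ck^3$. The minimum is then $2\Xi$ for large $k$, which contradicts (6.4).

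Take a large $k$ satisfying (6.5), and choose the noise to match the drop:
$$T=T_k-1,\qquad T'=T_{k+1},\qquad s=T'+1-T,\qquad \nu=\frac{\Lambda^{-k-1}}{T'} .$$
By (6.4) and (6.5),

$$\beta\le(M+1)T',\qquad \beta\le C_\Lambda k,\qquad s\le C_\Lambda T'^2/k^2 . \tag{6.6}$$

We have $S(T)>\Lambda^{-k}=\Lambda\nu T'$. If $\Lambda\ge2C_1^2(M+2)$, Lemma 5.2(i) gives

$$Z^\circ(t)\le e^{-\Lambda T'/(2C_1)},\qquad 2\le t\le T. \tag{6.7}$$

There is also a nonlocal chain of duration at most $T'$ and action at most $2\nu T'$. Its action is less than $S(T)$, so its duration exceeds $T$. Lemma 5.2(ii) gives

$$\int_T^{T'+1}Z^\circ\,dt\ge e^{-C_1(M+4)T'} . \tag{6.8}$$

Fix $\kappa\ge1$ with $\operatorname{Re}\lambda_j\le\kappa-1$ and $\operatorname{Re}\lambda_j^U\le\kappa-1$ for all $j$. We apply Lemma 5.3 to
$$Y(t)=e^{-\kappa(t+2)}Z^\circ(t+2),$$
with $T-2$ in place of $T$, and with
$$a=\frac{\Lambda T'}{2C_1(T-2)} .$$
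The exponents of $Y$ are the numbers $\lambda_j-\kappa$ and $\lambda_j^U-\kappa$. By (2.5) and Lemma 3.1 we may take $Q=C\nu^{-N/2}$. The hypothesis on $Y$ is (6.7). By (6.5), $1\le a\le a_0$ with $a_0$ independent of $k$.

Combining (5.3), (6.6) and (6.8), we find a constant $C_3$, independent of $\Lambda$, such that
$$e^{-C_3T'}\le e^{C_3T'-\Lambda T'/(4C_1)}\min\Big\{(9a)^{n_1},\ \exp\big(4\sqrt{n_2\,s\,a\log9a}\,\big)\Big\}.$$
Now fix $\Lambda$ so that also $\Lambda\ge4C_1(2C_3+1)$. The minimum is then at least $e^{T'}$. By (6.6),
$$n_1\ge\frac{T'}{\log9a_0}\ge c\beta,\qquad n_2\ge\frac{T'^2}{16\,s\,a_0\log9a_0}\ge c\beta^2 .$$

By Lemma 3.1, the Dirichlet eigenvalues contribute a bounded amount to $n_1$ and $n_2$. Hence $A=7a_0+\kappa$ satisfies
$$n_\nu(A)\ge c\beta-C,\qquad \mathcal N_\nu(A)\ge c\beta^2-C$$
along the chosen sequence $\nu\to0$. ∎

**Corollary 6.4.** *Under (H) the following are equivalent:*

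(i) *$b$ is gradient-like;*

(ii) *for every $A$, $\mathcal N_\nu(A)$ is bounded as $\nu\to0$;*

(iii) *for every $A$, $\mathcal N_\nu(A)=o(\log^2(1/\nu))$ as $\nu\to0$.*

*If $b$ has no nonconstant periodic orbit, they are also equivalent to:*

(iv) *for every $A$, $n_\nu(A)=o(\log(1/\nu))$ as $\nu\to0$.*

*Proof.* Theorem 6.1 shows that (i) implies (ii), and (ii) implies (iii) and (iv). The converses follow from Theorem 6.3. ∎

## §7. Conclusions

For $N=1$ and $b=-f'$ with $f=(x^2-\alpha^2)^2$, formula (3.2) gives the values $-8\alpha^2m$ twice and the values $-4\alpha^2(m+1)$ once, for $m=0,1,2,\dots$. These are the limits found in [1]. For any gradient-like field satisfying (H), the asymptotic multiplicity of the eigenvalue zero is the number of sinks.

Under (H), Corollary 6.4 shows that the gradient-like fields are exactly those to which this description extends in half-planes. It also shows that there is a gap: the counting functions $\mathcal N_\nu(A)$ are either all bounded, or one of them reaches the order $\log^2(1/\nu)$.

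Three questions are not settled here. The bounds of Theorem 6.3 are proved along a sequence of values of $\nu$, and we do not know whether they hold for all small $\nu$. We do not prove that the orders $\log^2(1/\nu)$ and $\log(1/\nu)$ are optimal. Finally, when periodic orbits are present, we do not characterize the fields for which every $n_\nu(A)$ is bounded.
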